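# The sample size in the implicit bias rate, via dual sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** On separable data drawn from a density, gradient descent on the exponential loss approaches the maximum margin direction at rate $1/T$, where $T$ is the sum of the normalized step sizes. Ji and Telgarsky state this rate as $O(\ln n)/T$ for $n$ examples, with a constant that depends on the sample. We determine the full dependence on $n$ and find that it is polynomial in general. If the score of the density has a finite $p$-th moment, the rate is $\widetilde O(\min\{T^{-1/2},\,n^{1/(2p)}/T\})$ in every fixed dimension, and a single planar density matches this bound at all times. For bounded planar densities the optimal exponent is $1/3$, attained by the uniform distribution on a disc. For unrestricted densities no function of $n$ suffices, whereas Gaussian perturbation of any dataset with a margin gives a polylogarithmic dependence. The main upper bound comes from integrating the Jacobian of the dual regularization path by parts.

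## 1 Introduction

Gradient descent on the exponential loss converges in direction to the maximum margin separator $\bar u$ (Soudry et al., 2018). Its progress is measured by the sum $T$ of the normalized step sizes. After $t$ iterations, $T$ has order $\ln t$ for a constant step size, and equals $t$ for the aggressive schedule of Ji and Telgarsky (2021).

Two bounds on the distance to $\bar u$ are available. The slow one, $O(\sqrt{\ln(n)/T})$, depends on the data only through the margin. The fast one, $O(\ln n)/T$, holds almost surely for data drawn from a density, and a dataset with repeated points shows that its factor $\ln n$ is needed (Ji and Telgarsky, 2021, Section 4.2).

The fast bound, however, hides two further functions of the sample. One is the gap $\gamma'$ between the support vectors and the other examples. The other is the norm of an offset $\bar v$ determined by the support vectors. Both are constants for a fixed dataset, but both change as more examples are drawn. We ask what the fast rate costs when all dependence on $n$ is counted.

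- We prove a $1/T$ bound, valid at every iteration, that contains neither $\gamma'$ nor $\bar v$ (cf. Theorem 2.1). If the score (the logarithmic derivative of the density) has a finite $p$-th moment, the constant is $\widetilde O(\sqrt d\,n^{1/(2p)})$. Finite Fisher information thus gives $n^{1/4}$. Gaussian perturbation gives a power of $\ln n$ (cf. Corollary 5.1).

- The exponent $1/(2p)$ is optimal for every $p\ge1$ (cf. Theorem 3.1). The lower bound uses one density for all $n$ and holds at all times. In particular, the slow rate describes gradient descent correctly until $T\approx n^{1/p}$.

- For bounded densities in the plane the optimal exponent is $1/3$, and the uniform distribution on a disc attains it (cf. Theorem 4.1). Without boundedness, the constant can grow faster than any prescribed function of $n$ (cf. Theorem 4.2).

Theorem 2.1 does not estimate the constants in the earlier bound: on the example of Theorem 3.1, $1/\gamma'$ is already about the square of the truth. Instead, we compare gradient descent with the entropically regularized dual path. The speed of this path is controlled by how each dual weight responds to a displacement of its own example. That response is a derivative, so its expectation can be integrated by parts.

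### 1.1 Related work

Soudry et al. (2018) prove the $1/\ln t$ rate for almost every dataset, and identify the limiting offset when the support vectors span the data. Ji and Telgarsky (2019) prove the slow rate for bounded steps, and Nacson et al. (2019) study normalized steps. Wang et al. (2024) give lower bounds in $t$ for a fixed dataset, and Bao (2026) studies the early stage of training. Ji et al. (2021) and Wang et al. (2024) obtain faster rates by modifying the algorithm. We are not aware of earlier matching bounds in the sample size for random data.

Comparisons of gradient descent with a regularization path appear in Suggala et al. (2018) and Ji et al. (2020). Our integration by parts is that of Stein (1981). Abernethy et al. (2014) use it in a related way, bounding the Hessian trace of a smoothed maximum by an expected maximum of the noise. The perturbation model of Section 5 is due to Spielman and Teng (2004), and our leave-one-out gap estimate is in the spirit of Beier and Vöcking (2006). The scaling used for the disc is that of random convex hulls (Rényi and Sulanke, 1963).

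### 1.2 Preliminaries and assumptions

Labels are absorbed into the examples $x_1,\dots,x_n\in\mathbb R^d$, which are the rows of $X$. We take $n\ge2$, set $\Lambda:=2+\ln n$, and write $\|\cdot\|$ for the Euclidean norm. The constants $c,C>0$ may change from line to line, and are universal outside Section 3.

**Assumption 1.1.** The examples are independent. There are $\gamma>0$ and a fixed unit vector $u_0$ such that $\|x_i\|\le1$ and $\langle x_i,u_0\rangle\ge\gamma$ almost surely.

Our regularity condition concerns only the direction $u_0$. Write $x_i=a_iu_0+x_i^\perp$ with $x_i^\perp\perp u_0$.

**Assumption 1.2.** Given $x_i^\perp$, the variable $a_i$ has a density $g_i$ that is an absolutely continuous function on $\mathbb R$. The scores $\zeta_i:=g_i'(a_i)/g_i(a_i)$ satisfy $S:=\mathbb E\max_i|\zeta_i|<\infty$.

Since $g_i$ vanishes outside $[0,1]$,
$$2\le 2\,\mathbb E\sup g_i\le\mathbb E|\zeta_i|\le S.\tag{1}$$

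**Gradient descent.** Let $\mathcal R(w):=\frac1n\sum_ie^{-\langle w,x_i\rangle}$. The function $F:=\ln\mathcal R$ is convex and $1$-smooth. Gradient descent on $\mathcal R$, from $w_0=0$ with step sizes $\eta_t$, can be written as
$$w_{t+1}=w_t-\hat\eta_t\nabla F(w_t)=w_t+\hat\eta_tX^\top q_t,\qquad \hat\eta_t:=\eta_t\mathcal R(w_t).$$
Here $q_t$ lies in the probability simplex $\Delta_n$, with $q_{t,i}\propto e^{-\langle w_t,x_i\rangle}$. We call the steps *admissible* if $0<\hat\eta_t\le1$ for all $t$; they may depend on the data. Set $T_t:=\sum_{j<t}\hat\eta_j$, so that $\|w_t\|\le T_t$.

The constant step $\eta_t=1$ is admissible and gives $T_t=\Theta(\ln t)$, with constants depending only on $\gamma$. The lower bound is in Ji and Telgarsky (2021, Appendix D). The upper bound follows from the descent lemma for $F$, which gives $\hat\eta_t\le e^{-\gamma^2T_t/2}$.

**The dual problem.** Let $\bar q$ minimize $f(q):=\|X^\top q\|^2/2$ over $\Delta_n$. Then $\bar\mu:=X^\top\bar q$ is the point of least norm in the convex hull of the data, $\|\bar\mu\|\ge\gamma$, and $\bar u=\bar\mu/\|\bar\mu\|$. The numbers $h_i:=\langle x_i-\bar\mu,\bar\mu\rangle$ are nonnegative, and
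$$\operatorname{gap}(q):=f(q)-f(\bar q)=\langle q,h\rangle+\tfrac12\|X^\top q-\bar\mu\|^2.\tag{2}$$

We use the dual convergence theorem of Ji and Telgarsky (2021, Section 2). For admissible steps it states that $\operatorname{gap}(q_t)$ is nonincreasing and
$$\hat\eta_t\operatorname{gap}(q_{t+1})\le \mathrm{KL}(\bar q,q_t)-\mathrm{KL}(\bar q,q_{t+1}).\tag{3}$$
As $\mathrm{KL}(\bar q,q_0)\le\ln n$ and $\operatorname{gap}(q_0)\le1/2$, telescoping gives $\sum_t\hat\eta_t\operatorname{gap}(q_t)\le\Lambda$. By (2) and Cauchy–Schwarz,
$$\|w_t-T_t\bar\mu\|\le\sqrt{2\Lambda T_t},\qquad 0\le\langle w_t-T_t\bar\mu,\bar\mu\rangle\le\Lambda.\tag{4}$$

**The bias constant.** Let $K(X)$ be the supremum of $\|w_t-T_t\bar\mu\|$ over all admissible steps and all $t$. Let $K_T(X)$ be the same supremum restricted to $T_t\le T$. For $t\ge1$,
$$\operatorname{err}_t:=\left\|\frac{w_t}{\|w_t\|}-\bar u\right\|\le\frac2\gamma\min\left\{\sqrt{\frac{2\Lambda}{T_t}},\ \frac{K(X)}{T_t}\right\}.\tag{5}$$

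## 2 A dual sensitivity analysis

This section bounds $K(X)$ in terms of the distribution alone.

**Theorem 2.1.** Under Assumptions 1.1 and 1.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$K(X)\le\frac C\gamma\sqrt{\frac{dS}{\delta}}\;\ln^2\frac{nS}{\gamma\delta}.$$
If Assumption 1.2 is replaced by the condition that each $x_i$ has a density on $\mathbb R^d$ bounded by $M\ge1$, the same bound holds with $S:=nM$.

Two remarks help to read the theorem.

- For identically distributed examples, $S\le(n\,\mathbb E|\zeta_1|^p)^{1/p}$ for every $p\ge1$. With (5), this gives the rate in the abstract.

- One event covers all iterations and all admissible schedules, and there is no factor of $\ln T_t$. The theorem therefore applies to both the $1/t$ and the $1/\ln t$ regime.

### 2.1 Proof of Theorem 2.1

For $s\ge0$, define the dual path
$$q(s):=\operatorname*{argmin}_{q\in\Delta_n}\Big\{sf(q)+\sum_iq_i\ln q_i\Big\},\qquad\mu(s):=X^\top q(s).$$
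The minimizer has positive coordinates and is characterized by
$$sXX^\top q(s)+\ln q(s)\in\operatorname{span}(\mathbf 1).\tag{6}$$
By the implicit function theorem it is smooth in $(s,X)$. Since $\operatorname{gap}(q(s))\le\ln(n)/s$, equation (2) gives $\mu(s)\to\bar\mu$ as $s\to\infty$.

The first lemma reduces gradient descent to this path.

**Lemma 2.2.** $K_T(X)\le\int_0^\infty(1+\min\{s,T\})\|\mu'(s)\|\,ds$.

*Proof.* By (6), $-\nabla F(s\mu(s))=\mu(s)$. The map $w\mapsto w-\hat\eta_t\nabla F(w)$ therefore sends $T_t\mu(T_t)$ to $T_{t+1}\mu(T_t)$. It is nonexpansive because $0\preceq\nabla^2F\preceq I$. Hence
$$\|w_{t+1}-T_{t+1}\mu(T_{t+1})\|\le\|w_t-T_t\mu(T_t)\|+\int_{T_t}^{T_{t+1}}(1+s)\|\mu'(s)\|\,ds.$$
Sum these inequalities and add $T_t\|\mu(T_t)-\bar\mu\|\le T_t\int_{T_t}^\infty\|\mu'(s)\|\,ds$. ∎

To differentiate the path, fix $s>0$, write $q=q(s)$, and set
$$A:=sXX^\top+\operatorname{diag}(1/q),\qquad B:=N(N^\top AN)^{-1}N^\top,$$
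where the columns of $N$ are a basis of $\mathbf 1^\perp$. The matrix $A^{1/2}BA^{1/2}$ is an orthogonal projection of rank $n-1$. Thus
$$BAB=B,\qquad\operatorname{tr}(BA)=n-1,\qquad0\preceq B\preceq A^{-1}\preceq\operatorname{diag}(q).$$
Also $B\mathbf 1=0$, and
$$\xi\perp\mathbf 1\ \text{ and }\ A\xi+r\in\operatorname{span}(\mathbf 1)\quad\Longrightarrow\quad\xi=-Br.\tag{7}$$

The speed of the path can be bounded using only the diagonal of $B$.

**Lemma 2.3.** With $W(s):=\sum_isB_{ii}\ln^2q_i$,
$$\|\mu'(s)\|\le\min\left\{1,\ \frac{\sqrt{(d+1)W(s)}}{s^2}\right\}.$$

*Proof.* Differentiating (6) and applying (7) gives $q'=-BXX^\top q$. Hence $\|\mu'\|\le\|X^\top BX\|\le\sum_iq_i\|x_i\|^2\le1$. By (6) and $B\mathbf 1=0$, we also have $q'=B\ln(q)/s$.

Let $\lambda_i:=1-B_{ii}/q_i$. The $i$-th diagonal entry of $BAB=B$ reads
$$s\|X^\top Be_i\|^2+\sum_kB_{ki}^2/q_k=B_{ii}.$$
Keeping only the term $k=i$ gives
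$$s\|X^\top Be_i\|^2\le\lambda_iB_{ii},\qquad0\le\lambda_i\le1.\tag{8}$$

The positive semidefinite $d\times d$ matrix $Y:=sX^\top BX$ satisfies $Y^2\preceq sX^\top BABX=Y$, so $Y\preceq I$. Therefore
$$\sum_i\lambda_i=n-\operatorname{tr}(BA)+\operatorname{tr}Y\le d+1.$$
By (8),
$$\|\mu'\|\le s^{-1}\sum_i|\ln q_i|\,\|X^\top Be_i\|\le s^{-2}\sum_i\sqrt{\lambda_i}\sqrt{sB_{ii}}\,|\ln q_i|,$$
and Cauchy–Schwarz finishes the proof. ∎

For a particular dataset, $W(s)$ can have order $s$. Its expectation, however, is bounded uniformly in $s$.

**Lemma 2.4.** In both cases of Theorem 2.1, $\mathbb E\,W(s)\le C\Lambda^2S/\gamma^2$ for every $s>0$.

*Proof.* Let $\partial_i$ denote the derivative in $a_i$, so that $\partial_iX=e_iu_0^\top$. By (6) and (7),
$$\partial_iq=-sB\big(\langle\mu,u_0\rangle e_i+q_iXu_0\big).$$
When all $a_k\ge\gamma$, we have $\langle\mu,u_0\rangle\ge\gamma$. Taking the $i$-th coordinate and using (8),
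$$-\partial_iq_i\ge\gamma sB_{ii}-q_i\sqrt{sB_{ii}}\ge\frac\gamma2sB_{ii}-\frac{q_i^2}{2\gamma}.$$
Define $\Psi(r):=\int_0^r\ln^2z\,dz=r(\ln^2r-2\ln r+2)$. Multiplying by $\ln^2q_i$ and using $q_i\ln^2q_i\le1$, we obtain
$$sB_{ii}\ln^2q_i\le-\frac2\gamma\,\partial_i\Psi(q_i)+\frac{q_i}{\gamma^2}.\tag{9}$$

Under Assumption 1.2, condition on $x_i^\perp$ and the other examples, and integrate by parts in $a_i$. There are no boundary terms, since $g_i$ is absolutely continuous and compactly supported. Summing over $i$,
$$\mathbb E\,W(s)\le\frac2\gamma\,\mathbb E\sum_i\Psi(q_i)\zeta_i+\frac1{\gamma^2}.$$
The function $\Psi$ is nonnegative and concave on $[0,1]$, so $\sum_i\Psi(q_i)\le n\Psi(1/n)\le\Lambda^2$. Thus $\mathbb E\,W(s)\le2\Lambda^2S/\gamma+\gamma^{-2}$.

For bounded densities, note that (9) did not use $\|x_i\|\le1$. Its left side is nonnegative. Since $0\le\Psi\le2$, its Lebesgue integral over $a_i\in[\gamma,1]$ is at most $5/\gamma^2$. A unit ball in any dimension has volume at most $6$, so integrating over $x_i^\perp$ and summing over $i$ gives $\mathbb E\,W(s)\le30nM/\gamma^2$. ∎

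These lemmas bound $K_T$ up to a factor $\ln T$. To cover all times, it suffices to show that $w_t-T_t\bar\mu$ essentially stops moving after polynomial time. The degree of the polynomial does not matter.

Let $\bar\mu_{-i}$ be the point of least norm in the convex hull of the examples other than $x_i$. Call $X$ *$\varepsilon$-nondegenerate* if $|\langle x_i-\bar\mu_{-i},\bar\mu_{-i}\rangle|\ge\varepsilon$ for every $i$. The next lemma is proved in Appendix A.

**Lemma 2.5.** If $X$ is $\varepsilon$-nondegenerate with $0<\varepsilon\le1$, then $K(X)\le1+K_{T_*}(X)$ for $T_*:=C\Lambda^3\varepsilon^{-8}$. In both cases of Theorem 2.1, $X$ is $\varepsilon$-nondegenerate with probability at least $1-12nS\varepsilon/\gamma$.

*Proof of Theorem 2.1.* Take $\varepsilon:=\gamma\delta/(24nS)$. With probability at least $1-\delta/2$ we have $K\le1+K_{T_*}$, where $\ln T_*\le C\ln(nS/(\gamma\delta))$. Lemmas 2.2–2.4 and Minkowski's inequality give
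$$\big(\mathbb EK_{T_*}^2\big)^{1/2}\le2+\frac{C\Lambda\sqrt{dS}}\gamma\int_1^\infty\frac{\min\{s,T_*\}}{s^2}\,ds\le\frac{C\Lambda\sqrt{dS}}\gamma(1+\ln T_*).$$
Apply Markov's inequality to $K_{T_*}^2$ with failure probability $\delta/2$. ∎

## 3 The exponent $1/(2p)$ is optimal

We now match both terms of (5), up to powers of $\ln n$. Constants in this section may depend on $p$.

**Theorem 3.1.** For every $p\in[1,\infty)$ there is a density on $\mathbb R^2$ that satisfies Assumptions 1.1 and 1.2 with $\gamma=1/4$ and $\mathbb E|\zeta_1|^p<\infty$, and has the following property. For every sufficiently large $n$, with probability at least $c$, all admissible schedules satisfy
$$\operatorname{err}_t\ge c\min\left\{\frac1{\sqrt{T_t}},\ \frac{(n/\ln^2n)^{1/(2p)}}{T_t}\right\}\qquad\text{whenever }T_t\ge1.$$

Padding with zero coordinates preserves both assumptions, so the exponent in Theorem 2.1 is optimal in every dimension $d\ge2$.

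The density lives on a parabolic horn. An example at distance $r$ from the tip has a margin only about $r^2$ above the minimum. It therefore keeps its dual weight for time $r^{-2}$, during which it pushes the iterates sideways at speed $r$.

### 3.1 Proof of Theorem 3.1

**The density.** Let $u_0=(1,0)$ and $x=\frac14(1+\rho^2,\ \omega\rho)$. Here $\rho\in(0,1)$ and $\omega\in(1,2)$ are independent, with densities
$$\pi(\rho)\propto\frac{\rho^{2p-1}(1-\rho)^p}{\ln^2(e/\rho)},\qquad\varphi(\omega)\propto(\omega-1)^p(2-\omega)^p.$$
Assumption 1.1 holds with $\gamma=1/4$. The density of $x$ is proportional to $\pi(\rho)\varphi(\omega)/\rho^2$, which is Lipschitz on each horizontal line. Differentiating along such a line gives
$$|\zeta|\le\frac C{\rho^2}\left(\frac1{1-\rho}+\frac1{(\omega-1)(2-\omega)}\right).$$
Since $\int_0^1d\rho/(\rho\ln^2(e/\rho))<\infty$, the $p$-th moment of $\zeta$ is finite.

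**The sample.** For $j\ge0$, let *shell $j$* be the set $2^{-j-1}<\rho\le2^{-j}$. Its probability is within constant factors of $m_j:=4^{-pj}/(j+1)^2$, and $4^{-p-1}\le m_{j+1}/m_j\le1/4$. Fix a large constant $A_0$, and let $J$ be the largest index with $nm_J\ge A_0$. Then $2^J\ge c(n/\ln^2n)^{1/(2p)}$.

The sets $\{\rho\le2^{-J-1}\}$ and $\{\rho\le2^{-J-4}\}$ both have probability $\Theta(1/n)$. So with probability at least $c$, exactly one example lies in the first, and it also lies in the second. Call this example $x_1$, and condition on this event.

For $j\le J$, the number $N_j$ of examples in shell $j$ is then binomial with mean $\Theta(nm_j)$. By Chebyshev's inequality, all these counts are within a factor two of their means, except with probability $\sum_{j\le J}C/(nm_j)\le C/A_0\le1/2$. Hence, with probability at least $c$,
$$\rho_i\ge8\rho_1\quad(i\ne1),\qquad\#\{i:\rho_i\le2^{-j-1}\}\le CN_j\quad(0\le j\le J).\tag{10}$$

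**The iterates.** Assume (10). Then $x_i\ge x_1\ge0$ coordinatewise. Consequently $\bar\mu=x_1$, and $q_{t,i}\le q_{t,1}$ for all $i$ and $t$. Define
$$V_t:=\sum_{k<t}\hat\eta_k\sum_{i\ne1}q_{k,i}\rho_i.$$
For $i\ne1$ we have $\det(x_1,x_i)\ge(\rho_i-4\rho_1)/16\ge\rho_i/32$. Therefore
$$\operatorname{err}_t\ge\frac{\det(x_1,w_t)}{\|x_1\|\,\|w_t\|}\ge\frac{V_t}{32\,T_t}.\tag{11}$$

Fix $j\le J$ and $r:=2^{-j}$, and consider a step $k$ with $T_k\le r^{-2}$ and $V_k\le1/r$. The first coordinate of $w_k$ is at most $T_k/2$, and the second is at most $(V_k+T_k\rho_1)/2\le1/r$. Each example in shell $j$ thus satisfies
$$\langle w_k,x_i-x_1\rangle\le\frac{T_k}2\cdot\frac{r^2}4+\frac1r\cdot\frac r2\le1,$$
so $q_{k,i}\ge q_{k,1}/e$. By (10), the examples with $\rho_i>r/2$ carry dual weight at least $c$. It follows that $V_{k+1}-V_k\ge c\hat\eta_kr$.

Now suppose $T_t\ge r^{-2}$. Either $V_t>1/r$, or the last estimate applies to steps of total length at least $r^{-2}$. In both cases $V_t\ge c/r$. Choosing the largest $j\le J$ with $4^j\le T_t$ gives $V_t\ge c\min\{\sqrt{T_t},2^J\}$, and (11) completes the proof. ∎

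## 4 Tight $n^{1/3}$ rates for bounded planar densities

For bounded densities, Theorem 2.1 gives the exponent $1/2$. In the plane we can identify the exact exponent. Let $D$ be the disc with center $(1/2,0)$ and radius $1/4$.

**Theorem 4.1.** Let $d=2$, let Assumption 1.1 hold, and suppose each $x_i$ has a density bounded by $M\ge1$. With probability at least $1-\delta$,
$$K(X)\le\frac C\gamma\left(\frac{nM}\delta\right)^{1/3}\ln\frac{nM}{\gamma\delta}.$$
Conversely, let $x_1,x_2,\dots$ be independent and uniform on $D$. For every sufficiently large $n$, with probability at least $c$, every admissible schedule with $T_t\to\infty$ on the first $n$ examples satisfies
$$\liminf_{t\to\infty}T_t\operatorname{err}_t\ge n^{1/3}/10.$$
Almost surely, this happens for infinitely many $n$.

The hidden constant in $O(\ln n)/T$ therefore cannot be chosen independently of $n$, even if it may depend on the entire infinite sample. With no condition on the density, nothing at all can be said about its growth.

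**Theorem 4.2.** For every function $\phi:\mathbb N\to\mathbb R$ there is a density on $D$ with the following property. For every $n\ge4$, with probability at least $c$, every admissible schedule with $T_t\to\infty$ satisfies $\liminf_tT_t\operatorname{err}_t\ge\phi(n)$.

### 4.1 Proof of the lower bounds

Both lower bounds use two nearby support vectors with unequal dual weights. At a scale $\theta>0$, write points as $x=(1/4+\theta^2\alpha,\ \theta\beta)$. Let $Q_1(\theta)$ and $Q_2(\theta)$ consist of the points whose coordinates $(\alpha,\beta)$ are within $\ell_\infty$ distance $r_0$ of $(9,-1)$ and $(9,2)$, respectively.

**Lemma 4.3.** There are $r_0,\theta_0\in(0,1)$ such that, for $\theta\le\theta_0$, both sets lie in $D$ and the following holds. Suppose $x_1\in Q_1(\theta)$, $x_2\in Q_2(\theta)$, and all other examples lie in $D\cap\{\alpha\ge40\}$. Then $\liminf_tT_t\operatorname{err}_t\ge1/(10\theta)$ for every admissible schedule with $T_t\to\infty$.

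*Proof.* In these coordinates $D=\{\alpha\ge2\beta^2+2\theta^2\alpha^2\}$, which contains both sets when $r_0$ and $\theta_0$ are small. Also
$$(\|x\|^2-1/16)/\theta^2=\alpha/2+\beta^2+\theta^2\alpha^2.$$
On the segment joining the two centers, this expression is minimized at $(9,0)$, with weights $(2/3,1/3)$. Take $r_0$ and $\theta_0$ small. By continuity, the point $z$ of least norm on $[x_1,x_2]$ then has positive weights with ratio at least $3/2$, and its coordinates satisfy $0\le\alpha\le10$ and $|\beta|\le1$. Moreover $\|x_2-x_1\|\le4\theta$.

Every $x\in D$ with $\alpha\ge40$ satisfies
$$\langle x-z,z\rangle\ge\theta^2\big((\alpha-10)/4-\sqrt{\alpha/2}-1\big)>0.$$
Hence $\bar\mu=z$, the dual optimum is unique, and $\bar u\perp x_2-x_1$. By (3), $q_t\to\bar q$. Consequently
$$\|w_t\|\left\langle\frac{w_t}{\|w_t\|}-\bar u,\ x_2-x_1\right\rangle=\ln\frac{q_{t,1}}{q_{t,2}}\longrightarrow\ln\frac{\bar q_1}{\bar q_2}\ge\ln\frac32>\frac4{10}.$$
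The left side is at most $4\theta\,T_t\operatorname{err}_t$. ∎

*Proof of the lower bound in Theorem 4.1.* Take $\theta=n^{-1/3}$. The sets $Q_1(\theta)$ and $Q_2(\theta)$ each have probability $c_1/n$, and $D\cap\{\alpha<40\}$ has probability at most $c_2/n$, for constants $c_1,c_2>0$. After relabeling, Lemma 4.3 applies with probability at least
$$n(n-1)(c_1/n)^2(1-c_2/n)^{n-2}\ge c.$$
The event that it applies for infinitely many $n$ thus has probability at least $c$. This event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage zero–one law. ∎

*Proof of Theorem 4.2.* For $k\ge1$, choose $\theta_k\le\theta_{k-1}/3$ so small that $1/(10\theta_k)\ge\phi(n)$ for all $n<2^{k+1}$. Spread mass $2^{-k-1}$ uniformly over each of $Q_1(\theta_k)$ and $Q_2(\theta_k)$.

Let $2^k\le n<2^{k+1}$ with $k\ge2$. With probability $n(n-1)4^{-k-1}(1-2^{1-k})^{n-2}\ge c$, each set of scale $\theta_k$ receives one example and all other examples come from coarser scales. At scale $\theta_k$ those examples have $\alpha\ge72$, so Lemma 4.3 applies. ∎

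### 4.2 Proof of the upper bound

Let $\bar u^\perp$ be a unit vector orthogonal to $\bar u$, and set $b_i:=\langle x_i,\bar u^\perp\rangle$ and $\theta:=\gamma(\delta/(320nM))^{1/3}$. Call $x_i$ *close* if $|b_i|\le\theta$ and $h_i\le\theta^2$.

**Two close examples are unlikely.** Since $\theta\le\gamma$, a close example satisfies
$$\|x_i\|^2=\|\bar\mu\|^2+2h_i+h_i^2/\|\bar\mu\|^2+b_i^2\le\|\bar\mu\|^2+4\theta^2.$$
Suppose $x_j$ and some other example are close. Then $x_j$ and $\bar\mu_{-j}$ both have squared norm in $[\|\bar\mu\|^2,\|\bar\mu\|^2+4\theta^2]$. By (2), both are within $2\theta$ of $\bar\mu$. Hence
$$\|x_j-\bar\mu_{-j}\|\le4\theta,\qquad|\langle x_j-\bar\mu_{-j},\bar\mu_{-j}\rangle|\le10\theta^2.$$
This confines $x_j$ to a set of area at most $160\theta^3/\gamma$ that is determined by the other examples. By a union bound, two close examples occur with probability at most $\delta/2$.

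**Otherwise the drift stops.** Take $\varepsilon$ and $T_*$ as in the proof of Theorem 2.1, with $S=nM$. With probability at least $1-\delta$, at most one example is close and $K\le1+K_{T_*}$. Put $L:=\Lambda+\ln T_*$ and $v_t:=\langle w_t,\bar u^\perp\rangle$.

Since $\sum_i\bar q_ib_i=0$, some example, say $x_1$, has $h_1=0$ and $b_1\le0$. If $b_i>0$, then $h_i>\theta^2$ or $b_i-b_1>\theta$, because otherwise $x_1$ and $x_i$ would both be close. Suppose that
$$T_t\ge L/\theta^2\qquad\text{and}\qquad v_t\ge L/\theta.\tag{12}$$
By (4), every $i$ with $b_i>0$ then satisfies
$$\langle w_t,x_i-x_1\rangle\ge T_th_i+v_t(b_i-b_1)\ge L.$$
Thus $q_{t,i}\le e^{-L}$ for these $i$, and $v_{t+1}-v_t\le\hat\eta_tne^{-L}\le\hat\eta_t/T_*$.

When (12) fails, as it does at $t=0$, (4) gives $v_t\le2L/\theta$, and the next step adds at most $1$. Starting from the last failure, we get $v_t\le2L/\theta+2$ whenever $T_t\le T_*$. The same argument applies to $-v_t$. By (4), the component of $w_t-T_t\bar\mu$ along $\bar u$ lies in $[0,\Lambda/\gamma]$. Altogether $K\le2L/\theta+\Lambda/\gamma+3$, which gives the claimed bound. ∎

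## 5 Examples satisfying Assumption 1.2

Theorem 2.1 reduces the bias rate to an estimate of $S$. Under Assumption 1.1, with a common density and fixed $d,\gamma,\delta$, it gives the following.

- A density with an integrable weak gradient has $S=O(n)$, so $K=\widetilde O(n^{1/2})$.
- A density with finite Fisher information has $S=O(\sqrt n)$, so $K=\widetilde O(n^{1/4})$.

The examples need not be identically distributed, so the theorem also covers perturbations of worst-case data. Here the dependence on $n$ is indeed polylogarithmic.

**Corollary 5.1.** Let $z_1,\dots,z_n$ be fixed points with $\|z_i\|\le1/2$ and $\langle z_i,u_0\rangle\ge2\gamma$. Let $x_i=z_i+\sigma\xi_i$ with independent standard Gaussian vectors $\xi_i$. Fix $\delta\in(0,1/4]$, set $R:=1+\sqrt{2\ln(n/\delta)}$, and suppose $\sigma R\le\gamma$ and $\sigma(\sqrt d+2R)\le1/2$. With probability at least $1-C\delta$, the bound of Theorem 2.1 holds with $S=CR/\sigma$.

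*Proof.* Multiply the Gaussian density of $\langle\xi_i,u_0\rangle$ by $\min\{1,(R-|a|)_+\}$ and renormalize. Condition the orthogonal part of $\xi_i$ on having norm at most $\sqrt d+R$. Gaussian tail bounds show that this changes the law of $X$ by at most $C\delta$ in total variation.

The modified examples satisfy both assumptions. At $\langle\xi_i,u_0\rangle=a$, their scores obey
$$\sigma|\zeta_i|\le R+\frac{\mathbf 1[|a|>R-1]}{R-|a|}.$$
The last term has expectation at most $C\delta/n$, so $S\le CR/\sigma$. ∎

## 6 Open problems

Our bounds match in the exponent of $n$, but we have not shown that the logarithms or the factor $\sqrt d$ are necessary. For bounded densities in dimension $d\ge3$, we do not know whether the exponent $1/2$ can be lowered to the planar value $1/3$.

We have treated only the exponential loss. The logistic loss has a dual path too, and it would be interesting to know whether it satisfies an analogue of (9).

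## A Omitted proof from Section 2

*Proof of Lemma 2.5.* We begin with the probability bound. Condition on $x_i^\perp$ and the other examples. Then $\langle x_i-\bar\mu_{-i},\bar\mu_{-i}\rangle$ is affine in $a_i$ with slope at least $\gamma$. It is smaller than $\varepsilon$ in absolute value only on an interval of length at most $2\varepsilon/\gamma$. This event has probability at most $S\varepsilon/\gamma$ under Assumption 1.2, by (1), and at most $12M\varepsilon/\gamma$ for bounded densities. A union bound over $i$ gives the claim.

**The support of $\bar q$.** Let $X$ be $\varepsilon$-nondegenerate, and let $I$ be the set of $i$ with $\langle x_i-\bar\mu_{-i},\bar\mu_{-i}\rangle\le-\varepsilon$.

For $i\notin I$, the point $\bar\mu_{-i}$ satisfies the optimality condition for the full convex hull. So $\bar\mu_{-i}=\bar\mu$, which gives $h_i\ge\varepsilon$ and $\bar q_i=0$.

For $i\in I$, moving a fraction $\varepsilon/4$ of the way from $\bar\mu_{-i}$ to $x_i$ lowers half the squared norm by at least $\varepsilon^2/8$. Hence
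$$q\in\Delta_n\ \text{ and }\ q_i=0\text{ for some }i\in I\quad\Longrightarrow\quad\operatorname{gap}(q)\ge\varepsilon^2/8.\tag{13}$$
On $\Delta_n$, the function $f$ is $1$-Lipschitz in the $\ell_1$ norm. Moving the mass $\bar q_i$ to another coordinate and applying (13) therefore gives $\bar q_i\ge\varepsilon^2/16$ for $i\in I$.

**An error bound.** Let $q\in\Delta_n\setminus\{\bar q\}$ have positive coordinates, and set $\tau:=\max_{i\in I}(1-q_i/\bar q_i)\in(0,1)$. The vector $\tilde q:=\bar q+(q-\bar q)/\tau$ lies in $\Delta_n$ and vanishes at an index in $I$. By (2) and (13),
$$\operatorname{gap}(q)\ge\tau^2\operatorname{gap}(\tilde q)\ge\tau^2\varepsilon^2/8,\qquad\|q-\bar q\|_1\le2\tau.$$
If $\tau>1/2$, then $\operatorname{gap}(q)\ge\varepsilon^2/32$. If $\tau\le1/2$, then $q_i\ge\varepsilon^2/32$ on $I$, and
$$\mathrm{KL}(\bar q,q)\le\sum_i\frac{(\bar q_i-q_i)^2}{q_i}\le\sum_{i\notin I}q_i+\frac{128\tau^2}{\varepsilon^2}\le\frac{1025}{\varepsilon^4}\operatorname{gap}(q).$$
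Put $\kappa:=\varepsilon^4/(1025\Lambda)$. In both cases, $\operatorname{gap}(q)\ge\kappa\,\mathrm{KL}(\bar q,q)$ whenever $\mathrm{KL}(\bar q,q)\le\Lambda$.

**The late iterations.** By (3), $\mathrm{KL}(\bar q,q_t)\le\Lambda$ for all $t$, and so
$$(1+\kappa\hat\eta_t)\,\mathrm{KL}(\bar q,q_{t+1})\le\mathrm{KL}(\bar q,q_t).$$
Thus $\mathrm{KL}(\bar q,q_t)\le\Lambda e^{-\kappa T_t/2}$. Pinsker's inequality gives $\|X^\top q_t-\bar\mu\|\le\|q_t-\bar q\|_1\le\Lambda e^{-\kappa T_t/4}$. For every $T>0$, therefore,
$$\sum_{t:\,T_t\ge T}\hat\eta_t\|X^\top q_t-\bar\mu\|\le2\Lambda\int_T^\infty e^{-\kappa s/4}\,ds\le\frac{32\Lambda}{\kappa^2T}.$$
Take $T=32\Lambda/\kappa^2$. From the first iteration with $T_t\ge T$ onward, $w_t-T_t\bar\mu$ moves by at most $1$ in total. That iteration has $T_t\le T+1\le C\Lambda^3\varepsilon^{-8}$. ∎
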